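# Alternative Chain Graph Models and their Generating Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the original Markov property, a chain graph describes the equilibrium of feedback between its variables. Lauritzen and Richardson asked which processes correspond to the alternative property of Andersson, Madigan and Perlman. One candidate is feedback between errors, each variable being a one-to-one function of its own error, with the function selected by its parents. For triangle-free chain components, with sufficiently many levels per variable and a generic baseline distribution, we determine exactly when the Markov property forces this representation. Apart from a symmetry condition, each child of a parent must have three disjoint paths to variables which are not children of that parent. The result rests on a complete graphical criterion for hidden variables in pairwise Markov fields. On any graph, given enough levels, a hidden variable is generically identified up to labels if and only if it has three disjoint paths to the observed variables. In particular, three observed variables determine an entire field on a 3-connected graph.

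KEYWORDS: Alternative Markov property; chain graph; feedback; hidden variable; identifiability; Markov random field.

## 1 Introduction

Chain graphs admit more than one Markov property. For the original property (Lauritzen and Wermuth 1989; Frydenberg 1990), Lauritzen and Richardson (2002) constructed generating processes in which the variables of each chain component reach an equilibrium. That interpretation underlies recent work on social networks and on confounded equilibrium systems (Ogburn *et al.* 2020; Teh *et al.* 2026). In their Section 8.4, Lauritzen and Richardson asked for the processes behind the alternative, or AMP, property of Andersson *et al.* (2001).

The linear Gaussian case is understood. Each variable is a linear function of its parents plus an error, and the errors form a Markov field (Andersson *et al.* 2001; Peña 2016). Here the form of the equations comes from the Gaussian assumption. For discrete variables, Drton (2009) showed that AMP models need not even be smooth.

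We show that, on a class of graphs which we characterize, conditional independence itself forces an error representation. The reason is that changing a parent leaves the distribution of its non-children unchanged. If that distribution already identifies the children, regarded as hidden variables, then the parent can do no more than relabel them.

We must therefore decide when hidden variables in a Markov field are identified. The theorem of Kruskal (1977) covers one hidden variable with three conditionally independent views. Chang (1996) treated trees, and Allman *et al.* (2009) reduced a range of other models to Kruskal's theorem. Stanghellini and Vantaggi (2013) studied local identification with one hidden binary variable, and Montúfar and Morton (2017) obtained dimension results for restricted Boltzmann machines and related models. We know of no earlier criterion for arbitrary graphs and arbitrary hidden sets. Theorem 1 gives one for pairwise fields with many levels. It requires no conditional independence between the views, and permits any number of cycles among the hidden variables.

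Sections 2 and 3 give definitions. Section 4 states the criterion and applies it to chain graphs, and Section 5 proves it. The probabilistic estimates are in the appendix.

## 2 Basic Graphical Concepts and Notation

We use the terminology of Lauritzen (1996), writing $\mathrm{pa}$, $\mathrm{ch}$ and $\mathrm{ne}$ for parents, children and neighbours. In an undirected graph $G=(V,E)$, the boundary $\mathrm{bd}(D)$ consists of the vertices outside $D$ with a neighbour in $D$. The graph $G-A$ is obtained by deleting $A$.

A *network* is a pair $(G,O)$, where $O\subseteq V$ is *observed* and $H=V\setminus O$ is *hidden*. It is *$\kappa$-linked* if $|\mathrm{bd}(D)|\ge\kappa$ for all non-empty $D\subseteq H$.

A hidden vertex $v$ *has three paths* if there are three paths from $v$ to $O$, any two of which share only $v$. By Menger's theorem, this holds exactly when $|\mathrm{bd}(D)|\geq3$ for all $D\subseteq H$ containing $v$.

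The *core* $R$ consists of $O$ and the hidden vertices with three paths. The *core graph* $G^*$ has vertex set $R$. Two of its vertices are adjacent if they are adjacent in $G$, or if both lie in the boundary of one component of $G-R$.

**Lemma 1** *Each component of $G-R$ has at most two boundary vertices, and $(G^*,O)$ is 3-linked.*

**Proof** Call a connected subset of $H$ thin if it has at most two boundary vertices. Then $V\setminus R$ is the union of the thin sets. Suppose two thin sets have a connected union and neither contains the other. Each then contains a boundary vertex of the other, so their union is thin. Hence the maximal thin sets are the components of $G-R$.

Three paths in $G$ give three paths in $G^*$ on replacing each passage through such a component by an edge. □

## 3 Graphical Models

### 3.1 Pairwise fields

Let each variable in $V$ have levels $1,\dots,d$, with $d\ge3$. Write $L_v$ and $L_{uv}$ for the spaces of complex functions of $x_v$ and of $(x_u,x_v)$, and put

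$$\mathcal F(G)=\sum_{v\in V}L_v+\sum_{uv\in E}L_{uv},\qquad N(G)=\dim\mathcal F(G)=1+|V|(d-1)+|E|(d-1)^2 .$$

A *table* on $G$ is a function

$$W(x)=\prod_{v\in V}w_v(x_v)\prod_{uv\in E}w_{uv}(x_u,x_v) \tag{1}$$

with non-zero complex *weights* $w$. The tables are the functions $e^\Phi$ with $\Phi\in\mathcal F(G)$. They form an irreducible variety of dimension $N(G)$, defined over $\mathbb Q$.

A *pairwise field* is a positive table with sum one. If $G$ has no triangles, the Hammersley–Clifford theorem shows that these are exactly the positive distributions which are Markov with respect to $G$.

A table is *generic* if its weights can be chosen algebraically independent over $\mathbb Q$. Equivalently, its entries generate an extension of $\mathbb Q$ of transcendence degree $N(G)$. Any two generic tables on $G$ are related by an automorphism of $\mathbb C$. A pairwise field is generic if it is proportional to a table with positive, algebraically independent weights. Almost every pairwise field is generic.

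A *relabelling* from $G$ to $G'$ consists of a graph isomorphism $\iota$ and permutations $\sigma_v$ of the levels. It takes $W$ to the table $W'$ given by $W'(x')=W(x)$, where $x'_{\iota(v)}=\sigma_v(x_v)$. It *fixes* $v$ if $\iota(v)=v$ and $\sigma_v$ is the identity.

**Lemma 2** *Suppose a relabelling from $G$ to itself takes a generic table $W$ to $W\prod_v h_v(x_v)$. Then it fixes every non-isolated vertex.*

**Proof** For an edge $uv$ and levels $i\neq i'$, $j\ne j'$, the odds ratio

$$\frac{w_{uv}(i,j)\,w_{uv}(i',j')}{w_{uv}(i,j')\,w_{uv}(i',j)}$$

is determined by $W$ and unaffected by the factors $h_v$. Different quadruples $\{(u,i),(u,i'),(v,j),(v,j')\}$ give different odds ratios, so each quadruple is mapped to itself. Since $d\geq3$, the quadruples containing $(u,i)$ have no other common element. □

### 3.2 The alternative Markov property

A positive distribution obeys the AMP property of a chain graph if it factorizes as $\prod_\tau f(x_\tau\mid x_{\mathrm{pa}(\tau)})$ over the chain components, with each factor satisfying two conditions (Andersson *et al.* 2001). Writing $z=x_{\mathrm{pa}(\tau)}$, and $G_\tau$ for the undirected graph on $\tau$, these are:

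(A1) for every $z$, $f(\cdot\mid z)$ is Markov with respect to $G_\tau$;

(A2) for every $A\subseteq\tau$, the margin $f(x_A\mid z)$ depends only on $z_{\mathrm{pa}(A)}$.

We call such a positive factor an *AMP kernel*. Changing one parent at a time shows that (A2) is equivalent to the following: for each $a\in\mathrm{pa}(\tau)$, the margin on

$$O_a=\tau\setminus\mathrm{ch}(a)$$

does not depend on $z_a$.

## 4 Feedback Models for Alternative Chain Graphs

### 4.1 Feedback between errors

Let $p$ be a positive Markov field on $G_\tau$, and let each $g_v(x_{\mathrm{pa}(v)},\cdot)$ be a permutation of the levels. *Error feedback* is the following process.

```
Initialize the errors u;
Iterate to equilibrium:
    choose v in τ at random;
    draw u_v from p( · | u_ne(v));
For each v in τ:
    x_v ← g_v(x_pa(v), u_v);
Output x_τ.
```

In the process of Lauritzen and Richardson the parents enter the equilibrium loop. Here they act only afterwards. The output satisfies (A2) because the errors do not depend on the parents. It satisfies (A1) because permuting levels preserves conditional independence. We are concerned with the converse.

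### 4.2 The three-path criterion

**Theorem 1** *Let $(G,O)$ be any network, with core $R$. There is a number $d_0$ such that the following hold for every $d\geq d_0$ and every generic pairwise field $f$ on $G$.*

*(a) If $f'$ is any pairwise field on $G$ with the same margin on $O$, then the margins of $f$ and $f'$ on $R$ differ by a relabelling of $G^*$ which fixes $O$.*

*(b) If $v\notin R$, the distribution of $X_v$ takes a continuum of values as $f'$ ranges over these fields.*

The graph may contain triangles, and $f'$ is not assumed to be generic or close to $f$. If $G$ is 3-connected, any three observed vertices give $R=V$. The same conclusion holds for a square lattice observed on its boundary, and for a fully connected layered network of any depth, with widths at least three and one layer observed.

### 4.3 When the Markov property forces error feedback

**Theorem 2** *Let $\tau$ be a chain component with at least two vertices and no triangles. Let its variables have $d$ levels, with $d$ sufficiently large, and let each parent have at least two levels. Fix a parent configuration $z^0$ and a generic field $f^0$ on $G_\tau$. The following are equivalent.*

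*(i) Every AMP kernel with $f(\cdot\mid z^0)=f^0$ is generated by error feedback.*

*(ii) For each parent $a$, every child of $a$ in $\tau$ has three paths to $O_a$, and the only automorphism of $G_\tau$ fixing each vertex of $O_a$ is the identity.*

*When these hold, the representation of each such kernel is unique up to naming the levels of the errors.*

**Proof** Assume (ii). Suppose $f(\cdot\mid z)$ is generic and $z'$ differs from $z$ only at $a$. Theorem 1(a), applied to $(G_\tau,O_a)$, shows that $f(\cdot\mid z')$ arises from $f(\cdot\mid z)$ by permuting levels of the children of $a$. In particular it is again generic.

Starting from $z^0$, we conclude that every $f(\cdot\mid z)$ arises from $f^0$ by permutations $\sigma_v^z$. These are unique by Lemma 2. Thus $\sigma_v^z$ is unchanged when a coordinate outside $\mathrm{pa}(v)$ changes. Taking $p=f^0$ and $g_v(z_{\mathrm{pa}(v)},\cdot)=\sigma_v^z$ proves (i). This is the only representation in which all the permutations at $z^0$ are the identity.

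Conversely, suppose (ii) fails for $a$. There is then a field $f'$ which agrees with $f^0$ on $O_a$, but does not arise from $f^0$ by permuting levels. If a child lacks three paths, this follows from Theorem 1(b), as there are only finitely many permutations. If there is a non-trivial automorphism, apply it to $f^0$ and use Lemma 2.

Put $f(\cdot\mid z)=f^0$ when $z_a=z^0_a$, and $f(\cdot\mid z)=f'$ otherwise. This is an AMP kernel which error feedback cannot generate. □

If each parent has one child, (ii) says simply that each child has at least three neighbours. The last construction in the proof works for every $f'$ with the correct margin on $O_a$. Theorem 1 therefore also classifies individual arrows, whether or not (ii) holds.

**Corollary 1** *In the setting of Theorem 2, let $a\to v$ with $v\in\tau$, and let $z$ differ from $z^0$ exactly at $a$. The AMP kernels with baseline $f^0$ allow only finitely many distributions $f(x_v\mid z)$ if $v$ has three paths to $O_a$. Otherwise they allow a continuum.*

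### 4.4 Intervention

Suppose an intervention replaces the final assignments for $v\in A$ and leaves the errors alone. The remaining variables then have distribution $f(x_{\tau\setminus A}\mid z)$. Feedback between variables instead gives $f(x_{\tau\setminus A}\mid z,x_A)$. Whether an actual intervention leaves the errors alone is a substantive assumption, which Theorem 2 does not settle.

## 5 Recovering the Hidden Variables

We compare two explanations of the same margin through tangent spaces, an approach familiar from tensor decomposition (Chiantini and Ottaviani 2012). The hidden vertices are then recovered one at a time.

### 5.1 Local properties

Let $M$ denote summation over the hidden variables of the network under consideration. Write $1^v_i$ for the indicator of $x_v=i$, and put $\mathcal E_v=\mathbb C+\sum_{w\in\mathrm{ne}(v)}L_w$. The following is proved in the appendix.

**Proposition 1** *Fix a network $(G,O)$. For all sufficiently large $d$, every generic table $W$ has the following properties.*

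*(P1) If the network is 3-linked, $\Phi\mapsto M(W\Phi)$ is injective on $\mathcal F(G)$.*

*(P2) Suppose it is 3-linked and $o\in O$. If $\Phi\in\mathcal F(G)$ and $M(W\Phi)$ vanishes wherever $x_o\ne i$, then $\Phi\in1^o_i\mathcal E_o$.*

*(P3) Suppose it is 2-linked, and let $\mathcal E=\sum_{w\in C}L_w$ for some $C\subseteq V$. Let $L\subseteq\mathcal E$ be a $d$-dimensional subspace containing the constants. If $M(W\Phi\Psi)\in M(W\mathcal E)$ for all $\Phi,\Psi\in L$, then $L=L_w$ for some $w\in C$.*

*(P4) Suppose it is 2-linked, $u$ is hidden, and $(G,O\cup\{u\})$ is 3-linked. Put $\Pi=M(WL_u)$. Let $\xi\in\mathbb C^d$, and let $\mathcal M$ be a space of functions of $x_O$ having dimension $d-1$ modulo $\Pi$. Suppose that for each $m\in\mathcal M$ there is $\Phi\in\mathcal F(G)$ with*

$$M(W1^u_j\Phi)\equiv\xi_jm\pmod\Pi,\qquad j=1,\dots,d.$$

*Then $\xi$ has at most one non-zero coordinate.*

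### 5.2 Uniqueness for linked networks

We allow the two explanations to have different graphs.

**Proposition 2** *Let $(G,O)$ and $(G',O)$ be 3-linked, let $d$ be sufficiently large, and suppose $N(G')\le N(G)$. Let $W$ be a generic table on $G$ and $W'$ any table on $G'$. If $MW=MW'$, then a relabelling which fixes $O$ takes $W$ to $W'$.*

**Proof** We use induction on the total number of hidden vertices in the two networks. Only finitely many networks arise, so we may assume that Proposition 1 holds for all of them.

Put $T=MW$. By (P1), the entries of $T$ have transcendence degree $N(G)$. As $T=MW'$, it follows that $N(G')=N(G)$ and that $W'$ is generic too.

The images of the two sets of tables thus have the same Zariski closure $\mathcal V$, with $T$ as a generic, and hence smooth, point. By (P1), both $\Phi\mapsto M(We^\Phi)$ and $\Phi'\mapsto M(W'e^{\Phi'})$ are holomorphic coordinate systems on $\mathcal V$ near $T$. They have the common tangent space

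$$\mathcal T=M\{W\mathcal F(G)\}=M\{W'\mathcal F(G')\}. \tag{2}$$

Say that $\Phi$ and $\Phi'$ *correspond* if $M(W\Phi)=M(W'\Phi')$. A change of coordinates alters second derivatives only by tangent vectors. Hence corresponding pairs satisfy

$$M(W\Phi\Psi)-M(W'\Phi'\Psi')\in\mathcal T. \tag{3}$$

If there are no hidden vertices, then $W=W'$ and (2) gives $G=G'$. Otherwise we may assume by symmetry that $G$ has a hidden vertex $u$ adjacent to an observed vertex $o$. By (P2), the spaces $1^o_i\mathcal E_o$ and $1^o_i\mathcal E'_o$ correspond. Comparing dimensions shows that $o$ has the same degree $k$ in both graphs.

Let $W_i$ and $W'_i$ be the slices at $x_o=i$. They are generic tables on $G-o$ and $G'-o$. These two networks, with observed set $O\setminus\{o\}$, are 2-linked.

*Case 1: $k=1$.* Let $u'$ be the neighbour of $o$ in $G'$. Write

$$W=A(x_o,x_u)\,W_1,\qquad W'=A'(x_o,x_{u'})\,W'_1 .$$

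The matrices $A$ and $A'$ are invertible by genericity, and their first rows consist of ones. The span of the slices of $T$ is therefore

$$\Pi=M(W_1L_u)=M(W'_1L_{u'}),$$

and $M(WL_{ou})=\mathbb C^d\otimes\Pi=M(W'L_{ou'})$.

If $u'$ were observed, every $g\in L_{u'}$ would satisfy $M(Wg)=gT=M(W'g)\in M(WL_{ou})$. This contradicts (P1). So $u'$ is hidden, and has a neighbour $w'\neq o$.

Fix a level $j$. For $\phi\in L_{w'}$ we have

$$M(W'1^{u'}_j\phi)=A'(\cdot,j)\otimes m_\phi\in\mathcal T,\qquad m_\phi=M(W'_11^{u'}_j\phi).$$

By (P1) for $G'$, $m_\phi\in\Pi$ only when $\phi$ is constant. The $m_\phi$ therefore span $d-1$ dimensions modulo $\Pi$.

Now $\mathcal F(G)=L_{ou}+\mathcal F(G-o)$. Express these tangent vectors in terms of $W$, and apply $A^{-1}$ to the coordinate $x_o$. This gives the hypothesis of (P4) for $W_1$, with $\xi=A^{-1}A'(\cdot,j)$. Each column of $A'$ is thus a multiple of a column of $A$. By invertibility and the form of the first rows, $A'$ is a column permutation of $A$.

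Rename $u'$ as $u$, and permute its levels so that $A'=A$. Cancelling $A$ shows that $W_1$ and $W'_1$ have the same margin on $(O\setminus\{o\})\cup\{u\}$. With this observed set, both networks are 3-linked, their dimensions are equal, and there are fewer hidden vertices. The induction hypothesis gives a relabelling, which extends to $o$.

*Case 2: $k\geq2$.* We shall replace $o$ by $k$ observed leaves.

Fix $i$. Multiplying the slice $W_i$ by a product $h=\prod_{w\in\mathrm{ne}(o)}\alpha_w(x_w)$ near 1 gives another table on $G$. The margins of these tables form a manifold of dimension $1+k(d-1)$, as do those obtained in the same way from $W'$.

Both manifolds lie in the set of points of $\mathcal V$ which agree with $T$ wherever $x_o\ne i$. By (P2), that set lies locally in a manifold of the same dimension. The two manifolds therefore coincide near $T$. We obtain a local biholomorphism $h\mapsto h'$ between products, commuting with scalar multiplication, such that

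$$M(W_ih)=M(W'_ih').$$

For $w'\in\mathrm{ne}_{G'}(o)$, the space $1_i^oL_{w'}$ corresponds to $1_i^oL$ for a $d$-dimensional space $L\subseteq\mathcal E_o$ containing the constants. Since $L_{w'}$ is closed under multiplication, (3) and (P2) give $M(W_i\Phi\Psi)\in M(W_i\mathcal E_o)$ for all $\Phi,\Psi\in L$. By (P3), $L$ is one of the spaces $L_w$.

We thus have a bijection $\pi$ between the two neighbourhoods of $o$, and linear isomorphisms $S_w:L_w\to L_{\pi(w)}$, with

$$S_w1=1,\qquad M(W_i\alpha_w)=M(W'_iS_w\alpha_w).$$

The same argument applies at a dense set of nearby $h$, since the modified table is generic whenever the entries of the $\alpha_w$ are algebraically independent over those of $W$. By continuity, the differential of $h\mapsto h'$ takes $hL_w$ to $h'L_{\pi(w)}$ throughout a neighbourhood, with the same $\pi$. The induced map between products of projective spaces therefore acts separately on each factor, and on the factor $w$ it is induced by $S_w$. Hence

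$$M\Big(W_i\prod_w\alpha_w\Big)=c(\alpha)\,M\Big(W'_i\prod_wS_w\alpha_w\Big) \tag{4}$$

for a scalar $c(\alpha)$, equal to one when all $\alpha_w=1$.

With the other factors fixed near 1, both margins in (4) are injective linear functions of $\alpha_w$. Two such functions which are proportional on an open set have a constant ratio. So $c\equiv1$, and by multilinearity (4) holds for all $\alpha$.

Now delete $o$. For each $w$, attach a new observed leaf $o_w$ to $w$ in $G$ and to $\pi(w)$ in $G'$. Choose matrices $A_w$ with entries algebraically independent over all numbers already in use, and obtain $A'_w$ by applying $S_w$ to each row. By (4), the tables

$$W_i\prod_wA_w(x_{o_w},x_w),\qquad W'_i\prod_wA'_w(x_{o_w},x_{\pi(w)})$$

have the same observed margin. The first is generic. The networks are 3-linked, have equal dimensions, and have the original hidden vertices. Case 1, applied at $o_u$, gives a relabelling between these tables.

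The equality expressing this relabelling is linear in the selected row of each $A_w$. The rows span $L_w$, so we may replace each by the constant 1. We obtain a relabelling $\rho_i$ which takes $W_i$ to $W'_i$, fixes $O\setminus\{o\}$, and matches the two neighbourhoods of $o$.

Different slices of a table differ only by factors involving single variables. No hidden vertex is isolated in $G-o$, so Lemma 2 shows that $\rho_j^{-1}\rho_i$ is the identity. Thus $\rho_i$ does not depend on $i$, and it takes $W$ to $W'$. □

### 5.3 General networks

**Proof of Theorem 1** Summing over a component $D$ of $G-R$ produces a factor $E_D$ on $\mathrm{bd}(D)$. By Lemma 1, the margin on $R$ of a pairwise field is thus a pairwise field on $G^*$.

Suppose $D$ has two boundary vertices. Allowing zero weights for the moment, $E_D$ can be any matrix. To see this, choose a path through $D$ between the two vertices. Put a suitable matrix on one of its edges, identity matrices on the others, and ones in all remaining weights meeting $D$. It follows that the margins on $R$ are Zariski dense among tables on $G^*$, so a generic table has a generic margin. Part (a) follows from Lemma 1 and Proposition 2.

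For (b), let $v\in D$. If $|\mathrm{bd}(D)|\le1$, tilt the conditional distribution of $X_D$ by $\exp(t1_1^v)$ and keep the distribution of the other variables. The result is a pairwise field, in which the probability of $X_v=1$ increases strictly with $t$.

If $|\mathrm{bd}(D)|=2$, let $p_v$ be the unnormalized margin of $X_v$. We claim that the derivative of $(E_D,p_v)$ with respect to the weights meeting $D$ has generic rank greater than $d^2$. It suffices to check this at one point. Take identity matrices along a path as above, and ones everywhere else in $G$. The derivative of $E_D$ is then surjective, and there are two possibilities.

- If $v$ is off the path, vary $w_v$ while keeping its sum fixed.
- If $v$ is on the path, put $S$ and $S^{-1}$ on its two path edges, where $S$ is the identity with an additional entry $t$ in position $(1,2)$. Then $p_v$ is a fixed multiple of $(1-t,1+t,1,\dots,1)$.

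In both cases $p_v$ changes to first order while $E_D$ is constant, which proves the claim. At generic positive weights, the level set of $E_D$ is therefore a manifold on which $p_v$ is not constant. On that level set, both the total mass and the margin on $R$ are fixed. □

## 6 Discussion

### 6.1 Interpreting an arrow

Under the original Markov property, every arrow carries parameters which can be varied continuously. Under the conditions of Theorem 2, an AMP arrow can only permute levels. It cannot even change the entropy of its child. Additive effects in the Gaussian model are also one-to-one transformations of an error, but on the real line there is a continuum of these. With finitely many levels the same structure is very restrictive, and should be justified before such a model is fitted.

### 6.2 Limitations

The proof gives no useful numerical value for $d_0$. Some dependence on the graph is unavoidable: three observed variables supply only $d^3$ probabilities, whereas $N(G)$ is about $|E|d^2$. Components with triangles allow higher-order interactions and are not covered by Theorem 2. Nor are continuous variables or non-generic baselines.

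When condition (ii) fails, we have shown that error feedback is insufficient, but have not supplied a replacement. Allowing arbitrary dependent errors and non-invertible assignments would not suffice in general. For $a\to u - v\leftarrow b$, the AMP conditions are the no-signalling conditions of Popescu and Rohrlich (1994). Some positive kernels satisfying them violate Bell inequalities (Bell 1964), and so have no representation $X_u=g(X_a,U)$, $X_v=h(X_b,U)$ with $U$ independent of $(X_a,X_b)$.

### 6.3 Summary

For generic pairwise fields with enough levels, three disjoint paths are necessary and sufficient to identify a hidden variable up to labels. Applied to the children of each parent, this criterion determines when the alternative Markov property on a triangle-free component amounts to feedback between errors.

## Appendix: Networks with Random Weights

Properties (P1)–(P4) are invariant under automorphisms of $\mathbb C$, so it suffices to prove them for one generic table. Choose all weights in (1) independently and uniformly on the unit circle. The table is then generic with probability one.

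Inner products of functions are taken under the uniform distribution. Define

$$KF=d^{-|H|/2}M(WF),\qquad B(F,F')=\langle KF,KF'\rangle-\langle F,F'\rangle .$$

We write $Z\lesssim d^c$ if, for every $\epsilon>0$, the probability that $Z>d^{c+\epsilon}$ decays faster than any power of $d$. The bounds below therefore hold simultaneously, up to factors $d^{o(1)}$, with probability tending to one. Being norm bounds, they are uniform in the functions to which they are applied.

That random networks are nearly isometric across minimum cuts is an idea used by Hayden *et al.* (2016). The moment argument below is that of Ahn *et al.* (2016), given in the form we need.

### A.1 A norm bound

Let $F$ and $\overline{F'}$ be products of functions of single variables, with $t$ factors in all. Call the factors *slots*. Several slots may belong to the same vertex. Dividing the slots into two non-empty groups turns $B(F,F')$ into a bilinear form on two tensor product spaces. If one group is given a unit argument, the norm of this form bounds the Hilbert–Schmidt norm in the remaining slots.

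**Lemma 3** *Let the network be $\kappa$-linked, with $\kappa\in\{2,3\}$. The norm of the form is*

*(a) $\lesssim d^{(t-\kappa-1)/2}$ in all cases;*

*(b) $\lesssim d^{(t-\kappa-2)/2}$ if each group has slots at two different vertices;*

*(c) $\lesssim d^{(t-4)/2}$ if $(G,O\cup\{u\})$ is 3-linked, the first group consists of one slot of $F$ and one of $F'$, both at $u$, and the second has slots at two different vertices.*

**Proof** Expand $\langle KF,KF'\rangle$ over pairs of configurations, according to the set $D\subseteq H$ on which they differ. The term for $D$ is

$$d^{-|V|}\sum_{x,x'} W(x)\overline{W(x')}\,F(x)\overline{F'(x')}.$$

For $D=\emptyset$ this equals $\langle F,F'\rangle$. Fix $D\neq\emptyset$ and put $b=|\mathrm{bd}(D)|$.

Form a graph $\Gamma$ from $\mathrm{bd}(D)$ and two copies of $D$, using two copies of every edge meeting $D$. It has $\gamma=2|D|+b$ vertices, none isolated. All weights not meeting $D$ cancel.

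Each slot is located either at a vertex of $\Gamma$ or at an *outer* vertex, meaning one outside $D\cup\mathrm{bd}(D)$. Let $U,U'$ be the sets of locations of the two groups. Let $r$ be the number of outer vertices in $U\cup U'$, and $s$ the maximal number of vertex-disjoint paths from $U$ to $U'$ in $\Gamma$. Paths may consist of a single vertex.

Multiply the weights on $\Gamma$ and sum over its vertices outside $U\cup U'$, keeping the two copies of each vertex at different levels. This gives a matrix $Q$, with rows and columns indexed by levels on $U\cap\Gamma$ and $U'\cap\Gamma$. Entries are zero if these disagree at a common vertex. We claim that

$$\|Q\|\lesssim d^{(\gamma-s)/2}. \tag{5}$$

Assign each level of each $v\in D$ at random to one of the two copies of $v$. Then $Q$ is $4^{|D|}$ times the average of the correspondingly restricted matrices $\tilde Q$. In $\tilde Q$, different edges of $\Gamma$ use independent weights.

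Expand $\mathbf E\operatorname{tr}(\tilde Q\tilde Q^*)^q$ over $2q$ copies of $\Gamma$, glued alternately along $U$ and $U'$. A term vanishes unless every edge weight in it occurs at least twice. Each vertex off the $s$ paths then takes at most $q$ distinct levels. A path with $\ell$ vertices gives a closed walk of length $2q(\ell-1)$ in which every edge is repeated. It therefore visits at most $q(\ell-1)+1$ vertex–level pairs. Hence

$$\mathbf E\operatorname{tr}(\tilde Q\tilde Q^*)^q\le C_q\,d^{\,q(\gamma-s)+s},$$

with $C_q$ independent of $d$. The inequalities of Minkowski and Markov, with $q$ large, give (5).

The unused outer vertices contribute $d^{|V|-|D|-b-r}$, and the used ones at most $d^{r/2}$. Passing from normalized to Euclidean norms contributes $d^{t/2}$. Restriction to a diagonal, when slots of a group share a location, cannot increase a Euclidean norm. Altogether the term for $D$ has norm

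$$\lesssim d^{(t-b-r-s)/2}.$$

We now show that

$$b+r+s\ge\kappa+\min(|U|,|U'|,2). \tag{6}$$

This is clear if $b\geq\kappa+2$. If $b\le\kappa+1$, any two components of $D$ share a boundary vertex, so each half of $\Gamma$ is connected.

If $b=\kappa$, then $\Gamma$ also remains connected after deleting any vertex $y$. For $y\in\mathrm{bd}(D)$, this holds because each component of $D$ is adjacent to every boundary vertex. For $y$ in a copy of $D$, the other half is intact, and each component of $D\setminus\{y\}$ has a neighbour in $\mathrm{bd}(D)$.

Menger's theorem thus gives $s\geq\min(|U\cap\Gamma|,|U'\cap\Gamma|,\kappa+2-b)$. Since $r\ge\max(|U\setminus\Gamma|,|U'\setminus\Gamma|)$, we obtain (6). Summing over $D$ proves (a) and (b).

For (c), if $u\in D$ then $|U|=2$, and (6) gives $b+r+s\geq4$. If $u\notin D$, the same inequality follows from (6) for the 3-linked network $(G,O\cup\{u\})$. □

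### A.2 Proof of Proposition 1

The analysis of variance splits $\mathcal F(G)$ orthogonally into a bounded number of spaces, each contained in some $L_v$ or $L_{uv}$. Applying Lemma 3(a) and (b) to pairs of these gives, for a 3-linked network,

$$\|K\Phi\|=\{1+o(1)\}\|\Phi\|,\qquad\Phi\in\mathcal F(G). \tag{7}$$

For a 2-linked network, the lemma gives

$$\|K\Phi\|=\{1+o(1)\}\|\Phi\|\ \text{ on }\sum_vL_v,\qquad \|KF\|\lesssim\|F\| \tag{8}$$

whenever $F$ is a function of two variables.

**Proof of (P1) and (P2)** Property (P1) follows from (7).

For (P2), every $\Phi\in\mathcal F(G)$ has an orthogonal decomposition

$$\Phi=\Phi_0+\sum_j1^o_j\phi_j,\qquad\phi_j\in\mathcal E_o,\quad\Phi_0\in\mathcal F(G-o)\cap\mathcal E_o^\perp . \tag{9}$$

Each slice $W_i$ is, up to a constant of modulus one, a table with independent uniform weights on the 2-linked network $G-o$. So (8) gives, simultaneously for all $i$,

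$$\|K(1^o_i\Phi_0)\|\lesssim d^{-1/2}\|\Phi_0\|. \tag{10}$$

Suppose $K\Phi$ vanishes wherever $x_o\ne i$. Subtracting $1_i^o\phi_i$, we may assume $\phi_i=0$. Then $K\Phi=K(1^o_i\Phi_0)$, and (7) and (10) force $\Phi=0$. □

**Proof of (P3)** Choose an orthonormal basis $\Phi_1,\dots,\Phi_{d-1}$ of the mean-zero part of $L$. Write $\Phi_i=\sum_{w\in C}\phi_{iw}$, with $\phi_{iw}\in L_w$ of mean zero. The map $P_w$ taking the $i$th coordinate vector to $\phi_{iw}$ is a contraction.

Put $\lambda_w=\sum_i\|\phi_{iw}\|^2$. Choose $u$ to maximize $\lambda_w$, so that $\lambda_u\geq(d-1)/|C|$, and put $\lambda=\sum_{w\ne u}\lambda_w$. We must show that $\lambda=0$. Define

$$F_{ij}=\sum_{v\ne w}\phi_{iv}\phi_{jw}.$$

Then $F_{ij}\perp\mathcal E$. Since $\Phi_i\Phi_j-F_{ij}\in\mathcal E$, the hypothesis gives $KF_{ij}\in K\mathcal E$.

Let $(\chi_l)$ be an orthonormal basis of $\mathcal E$ consisting of functions of single variables. By (8),

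$$\|KF_{ij}\|^2\le2\sum_l|B(F_{ij},\chi_l)|^2 .$$

Lemma 3(a), with $t=3$ and the slot at $w$ forming one group, gives $\sum_{i,j,l}|B(\phi_{iv}\phi_{jw},\chi_l)|^2\lesssim\lambda_w$. By symmetry, this sum is also $\lesssim\lambda_v$. One of $v,w$ differs from $u$, so

$$\sum_{i,j}\|KF_{ij}\|^2\lesssim\lambda. \tag{11}$$Next, the tensor $\sum_i\phi_{iv}\otimes\overline{\phi_{iv'}}$ represents $P_vP_{v'}^*$, and so has norm at most $\min(\lambda_v,\lambda_{v'})^{1/2}$. Grouping together the slots which share an index, Lemma 3(a) gives

$$\Big|\sum_{i,j}B(\phi_{iv}\phi_{jw},\phi_{iv'}\phi_{jw'})\Big|\lesssim\{d\min(\lambda_v,\lambda_{v'})\min(\lambda_w,\lambda_{w'})\}^{1/2}. \tag{12}$$

On the other hand, summing over unordered pairs of distinct vertices,

$$\sum_{i,j}\|F_{ij}\|^2=2\sum_{\{v,w\}}\big\{\lambda_v\lambda_w+\operatorname{tr}(P_v^*P_vP_w^*P_w)\big\}\ge2\lambda_u\lambda .$$

Together with (11) and (12), this yields $d\lambda\lesssim\lambda+d\lambda^{1/2}$. Hence $\lambda\lesssim1$.

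To sharpen this, put $\phi_i=\phi_{iu}$, $\psi_i=\Phi_i-\phi_i$ and $Y_{ij}=K(\phi_i\psi_j)$. By (8),

$$KF_{ij}=Y_{ij}+Y_{ji}+Z_{ij},\qquad\sum_{i,j}\|Z_{ij}\|^2\lesssim\lambda^2\lesssim\lambda .$$

Consider the positive form $\phi\mapsto\|K(\phi\psi_j)\|^2$ on $L_u$. Its norm is $\lesssim\|\psi_j\|^2$. Its trace, computed in the basis $(\sqrt d\,1^u_l)_l$, is $d\|K^u\psi_j\|^2$, where $K^u$ is the operator of the network with $u$ observed. By (8), this trace is $\{1+o(1)\}d\|\psi_j\|^2$.

The operator $I-P_uP_u^*$ on $L_u$ is positive and has trace $1+\lambda\lesssim1$. Consequently

$$\sum_{i,j}\|Y_{ij}\|^2\geq\{1-o(1)\}d\lambda .$$

The cross term $\sum_{i,j}\langle Y_{ij},Y_{ji}\rangle$ has two parts. One is $\sum_{i,j}\langle\phi_i,\phi_j\rangle\langle\psi_j,\psi_i\rangle$, the trace of a product of two Gram matrices, which is non-negative. The other comes from $B$, and has modulus $\lesssim d^{1/2}\lambda$ by (12).

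Thus $\sum_{i,j}\|KF_{ij}\|^2\geq d\lambda$ for large $d$. This contradicts (11) unless $\lambda=0$. □

**Proof of (P4)** Write $1_j=1^u_j$ and $J\Phi=(K(1_j\Phi))_{j=1}^d$, with $\|J\Phi\|^2=\sum_j\|K(1_j\Phi)\|^2$. Up to an isometry, $J$ is the operator of the 3-linked network in which $u$ is observed. Hence (7), (9) and (10) apply to $J$, with $o=u$.

We need two further estimates. By (8), the vectors $K(\sqrt d\,1_l)$ form a nearly orthonormal basis of $\Pi$. For $\Phi\in\mathcal F(G)\cap L_u^\perp$, the squared norm of the projection of $J\Phi$ onto $\Pi^d$ is thus at most

$$\frac2d\sum_{j,l}\big|B(\sqrt d\,1_j\Phi,\sqrt d\,1_l)\big|^2\lesssim d^{-1}\|\Phi\|^2 . \tag{13}$$

Here we used Lemma 3(c) for the edge terms of $\Phi$, and (a) for its vertex terms.

Next, let $\xi,\eta$ be Euclidean unit vectors. As functions of $x_u$, each has norm $d^{-1/2}$. Lemma 3(c) with $t=6$, and (a) with $t\le5$, show that

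$$(\Phi,\Psi)\mapsto B(\bar\xi\Phi,\bar\eta\Psi)\ \text{ has Hilbert–Schmidt norm}\ \lesssim1\ \text{ on }\mathcal F(G). \tag{14}$$

Suppose now that the vector $\xi$ in (P4) has two non-zero coordinates. Rescale and renumber so that it is a unit vector with $|\xi_1|\geq|\xi_2|\geq\cdots$. Then $0<|\xi_2|\le2^{-1/2}$.

Replace $\mathcal M$ by its projection onto $\Pi^\perp$. Choose $\Phi=\Phi(m)$ linearly in $m$, with $J\Phi\equiv\xi\otimes m$ modulo $\Pi^d$. We may take $\Phi\perp L_u$, because $JL_u\subseteq\Pi^d$. With $\phi_1$ as in (9), put

$$c=(1-|\xi_1|^2)^{1/2},\qquad\eta=(0,\xi_2,\dots,\xi_d)/c,\qquad\Psi=(\Phi-1_1\phi_1)/c .$$

Then $\Psi\perp L_u$, and $K(1_j\Psi)\equiv\eta_jm$ modulo $\Pi$ for $j\neq1$. By (10), the first coordinate of $J\Psi$ is $o(\|\Psi\|)$. Hence (13) gives

$$J\Phi=\xi\otimes m+o(\|\Phi\|),\qquad J\Psi=\eta\otimes m+o(\|\Psi\|).$$

By (7), both $\Phi$ and $\Psi$ have norm $1+o(1)$, uniformly over unit vectors $m\in\mathcal M$. Taking inner products with $\xi$ and $\eta$ in the first index gives $K(\bar\xi\Phi)=m+o(1)$ and $K(\bar\eta\Psi)=m+o(1)$. But $\eta_1=0$, so

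$$|\langle\bar\xi\Phi,\bar\eta\Psi\rangle|\le|\xi_2|\,\|\Phi\|\,\|\Psi\|\le2^{-1/2}+o(1).$$

For large $d$, therefore, $|B(\bar\xi\Phi,\bar\eta\Psi)|\geq1/4$ for every unit vector $m\in\mathcal M$. The form in (14), pulled back to $\mathcal M$ by the bounded maps $m\mapsto\Phi$ and $m\mapsto\Psi$, then has Hilbert–Schmidt norm at least $\sqrt{d-1}/4$. This contradicts (14). □
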